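# With Dirichlet Process Weights, Newton's Recursive Normal Mixture Estimate Has No Polynomial Rate at Any Univariate Density, for Any Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin and Tokdar [8] suggested that Newton's recursive estimate, with a normal kernel and a bandwidth chosen by pseudo-likelihood, should compete with kernel density estimates. We show that this fails at every density on the line for the Dirichlet process weights $w_i=1/(i+\alpha)$. Let the initial guess be a fixed, continuous, positive density on $\mathbb R$ or on a compact interval. Then for iid data from any density, almost surely for all large $n$, the $L_1$ error is at least $\exp\{-(\log\log n)^{150}\}$ simultaneously for all bandwidths. So no bandwidth selector, not even an oracle, gives a polynomial rate. The proof rests on complex zeros that early observations create and later observations cannot remove. For a fixed bandwidth, a compact parameter interval and arbitrary square-summable, non-summable weights, we also show that the recursion started at the true mixing density, assumed continuous and positive, has error at least $(\sum_{i\le n}w_i)^{-1-o(1)}$.

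## 1 Introduction

Normal mixtures are a standard tool for density estimation. With a Dirichlet process (DP) prior, they give a nearly parametric rate when the truth is a normal mixture with compactly supported mixing distribution [5], and nearly minimax rates over smoothness classes [14]. Newton [12] proposed a one-pass substitute for the Bayes estimate.

Let $X_1,X_2,\ldots$ be iid with density $m$ on $\mathbb R$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density.

**Recursive Algorithm.** Given a density $f_0$ on $\Theta\subset\mathbb R$, weights $w_i\in(0,1)$ and a bandwidth $\sigma>0$, put $f_{0,\sigma}=f_0$ and

$$f_{i,\sigma}(\theta)=(1-w_i)f_{i-1,\sigma}(\theta)+w_i\frac{\phi_\sigma(X_i-\theta)f_{i-1,\sigma}(\theta)}{m_{i-1,\sigma}(X_i)},\qquad m_{i,\sigma}=\phi_\sigma*f_{i,\sigma}. \tag{1.1}$$

The analogy with a DP prior of precision $\alpha$ leads to $w_i=1/(i+\alpha)$.

Tokdar, Martin and Ghosh [15] proved consistency. In their simulations $w_i=1/(i+1)$ typically gave the fastest convergence, and they left the rate open. Martin and Tokdar [8] proved convergence to the Kullback–Leibler projection under misspecification. They used this to build the RE+ algorithm, which selects $\sigma$ by maximizing $\prod_i m_{i-1,\sigma}(X_i)$. Their normal example uses $w_i=1/(i+1)$. They close by asking how RE+ performs as a general density estimate, expecting it to compete with kernel estimates.

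Later work gave upper bounds. Put $\Gamma_n=\sum_{i\le n}w_i$. Under regularity conditions and $\sum\Gamma_nw_n^2<\infty$, the Kullback–Leibler error is $o(1/\Gamma_n)$ [9]. For DP weights this gives an $L_1$ error of $o((\log n)^{-1/2})$. That bound has been regarded as conservative, and as describing extreme cases such as a point mass [7, 10]. Polynomial rates are known for finite $\Theta$ and suitable weights [3, 6]. See also [2] for consistency under weaker conditions and [4] for a gradient flow interpretation. We know of no earlier lower bound that holds at every density, or for a data-dependent bandwidth.

We show that slow convergence occurs everywhere. The conditions are:

A1. $w_i=1/(i+\alpha)$ for a fixed $\alpha>0$.

A2. $\Theta$ is $\mathbb R$ or a nondegenerate compact interval. The Lebesgue density $f_0$ is continuous and strictly positive on $\Theta$, and does not depend on $n$, $\sigma$ or the data.

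Under A1–A2, for **every** density $m$, almost surely for all large $n$,

$$\inf_{\sigma>0}\|m_{n,\sigma}-m\|_1\ \ge\ \exp\{-(\log\log n)^{150}\}. \tag{1.2}$$

The right side tends to zero more slowly than every negative power of $n$. The exponent 150 has not been optimized.

Here is the idea. Each update multiplies the mixing density by an entire function, whose complex zeros record the observation and persist forever. We show that two very accurate runs must have nearly the same zeros. So accuracy confines the early observations to a very small set, which they are unlikely to hit.

Section 2 studies the zeros, and Section 3 proves (1.2). Section 4 gives a stronger bound, for general weights, when the bandwidth is fixed and the initial guess is favorable. Applications are in Section 5 and limitations in Section 6.

## 2 Zeros of the recursive estimate

Assume A1–A2. For a large integer $L$, which will be $\lceil\log\log n\rceil$, put

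$$T=e^L,\quad A=L^6,\quad \lambda=\log A,\quad k=A^{12},\quad \eta=e^{-k^2L},\quad \delta=e^{-k/L^2}.$$

Powers of $\lambda$ are $L^{o(1)}$, powers of $L$ are $T^{o(1)}$, and powers of $T$ are $e^{o(k/L^2)}$. In Sections 2 and 3, positive constants $c,C$ depend only on $(m,f_0,\alpha)$, and all claims are for sufficiently large $L$.

Fix a scale $s\ge e^{-2T}$. A *bin* is an interval $[b,b+s)$ with $b\in s\mathbb Z$. A *run* is the recursion applied to some data sequence of length $n\le e^T$, with some $\sigma\in[s,2s]$. At a given bin we use the local coordinates

$$t=(\theta-b)/s,\qquad x_i=(X_i-b)/s,\qquad \tau=\sigma/s\in[1,2].$$

Put $G_i(t)=(\alpha+i)sf_{i,\sigma}(b+st)$, with value zero off $\Theta$. Then (1.1) becomes

$$G_i=G_{i-1}(1+r_i),\qquad r_i(z)=a_ie^{-(z-x_i)^2/2\tau^2},\qquad \int r_iG_{i-1}\,dt=1, \tag{2.1}$$

where the last equation determines $a_i>0$. Thus $G_i$ increases with $i$ and has mass $\alpha+i$. Also $G_n=G_0P$, where $P=\prod_{i\le n}(1+r_i)$ is entire.

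If $G_{i-1}\ge\gamma>0$ on $[-\rho-2,\rho+2]$ and $|x_i|\ge\rho+2$, then

$$\sup_{|t|\le\rho}r_i(t)\le\gamma^{-1}e^{-(|x_i|-\rho-1)/4}. \tag{2.2}$$

Indeed, for $x_i>0$ the function $r_i$ increases up to $\rho+2$. Hence $\gamma r_i(\rho+1)\le1$, while $r_i(\rho+1)/r_i(\rho)=e^{(x_i-\rho-1/2)/\tau^2}$.

Fix $1\le R\le3\sqrt\lambda$, and define

$$W=[-R-5,R+5],\qquad Q_j=\{z:|\operatorname{Re}z|\le R+j,\ |\operatorname{Im}z|\le3\sqrt\lambda+j\}.$$

Call the factor $1+r_i$ *weak* if $r_i\le A^{-9}$ on $W$, and *strong* otherwise. A run is *regular* at the bin if the following hold.

R1. There are at most $A^{10}$ strong factors, and each has $|x_i|\le\lambda^2$.

R2. $\sum_{i\text{ weak}}\int_Wr_i\,dt\le T^2$.

R3. After deleting at most one strong factor, any two strong factors satisfy $|x_i-x_j|+|\log a_i-\log a_j|\ge T^{-2}$.

Once a little mass has accumulated near a bin, regularity holds whatever data arrive later.

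**Lemma 2.1.** *Suppose $G_0\ge e^{-3T}$ on $W$, and $G_{i_*}\ge1/A$ on $[-R-7,R+7]$ for some $0\le i_*\le n$. If $i_*\ge1$, suppose also that $x_{i_*}\in[0,1]$ and that all earlier factors are weak. Then the run is regular.*

*Proof.* By (2.2), a strong factor with $i>i_*$ has $|x_i|\le40\lambda+R+7\le\lambda^2$. So $\log r_i$ has slope at most $2\lambda^2$ in absolute value on $W$. Divide $W$ into at most $\lambda^3$ intervals with lengths between $1/(4\lambda^2)$ and $1/(2\lambda^2)$. On one of them, say $J$, we have $r_i\ge A^{-9}/3$. By (2.1),

$$\frac1{4A\lambda^2}\le\int_JG_{i-1}\le3A^9,\qquad \int_JG_i\ge(1+A^{-9}/3)\int_JG_{i-1}.$$

Each $J$ can therefore serve at most $C\lambda A^9$ indices. This proves R1. Since $\min_Jr_i\le4A\lambda^2$, these factors also satisfy

$$|x_i|\le\lambda^2,\qquad \log a_i\le\lambda^5,\qquad \int r_i^2G_{i-1}\ge A^{-20}. \tag{2.3}$$

Suppose two factors $i<j$ satisfying (2.3) violate the inequality in R3. Then $r_i\le e^{2/T}r_j$ on $[-T,T]$, and $r_i\le e^{-3T}$ elsewhere on the real line. Hence

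$$1+A^{-20}\le\int r_iG_i\le\int r_iG_{j-1}\le e^{2/T}+e^{-T},$$

which is false. This proves R3.

For weak factors, $r_i\le2\log(1+r_i)$ on $W$. By Jensen's inequality, the sum in R2 is at most $2\int_W\log(G_n/G_0)\le10|W|T\le T^2$. □

**Lemma 2.2.** *For a regular run, let $Z$ be the multiset of zeros of $P$ in $Q_5$.*

*(a) $Z$ has at most $\lambda^3A^{10}$ points, all with $|\operatorname{Im}\zeta|\ge\lambda^{-2}$. Any disc of radius $T^{-3}$ contains at most $\lambda^3$ of them.*

*(b) On $Q_4$, $|P'(z)/P(z)|\le T^3/\min\{1,\operatorname{dist}(z,Z)\}$.*

*Proof.* On $Q_5$ we have $|r_i(z)|\le A^8r_i(\operatorname{Re}z)$, so weak factors have no zeros there. The zeros of $1+r_i$ are simple. They solve $(\zeta-x_i)^2=2\tau^2(\log a_i+\mathrm i\pi\nu)$ for an odd integer $\nu$, that is,

$$x_i=\operatorname{Re}\zeta-\frac{\pi\nu\tau^2}{\operatorname{Im}\zeta},\qquad \log a_i=\frac{(\operatorname{Re}\zeta-x_i)^2-(\operatorname{Im}\zeta)^2}{2\tau^2}. \tag{2.4}$$

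For $\zeta\in Z$, R1 gives $|\operatorname{Re}\zeta-x_i|\le2\lambda^2$. So $|\operatorname{Im}\zeta|\ge\lambda^{-2}$ and $|\nu|\le3\lambda^{5/2}$. Each pair $(i,\nu)$ gives two zeros, at least $2\sqrt{2\pi}$ apart. For fixed $\nu$, the map $\zeta\mapsto(x_i,\log a_i)$ in (2.4) has local Lipschitz constant at most $\lambda^C$. By R3, a disc of radius $T^{-3}$ thus contains at most two points of $Z$ for each $\nu$. This proves (a).

Let $h=\sum_{i\text{ weak}}\log(1+r_i)$. By R2, $\iint_{Q_5}|h|\le C\sqrt\lambda A^8T^2$. Cauchy's estimate gives $|h'|\le T^3/2$ on $Q_4$.

For a strong factor write $r_i=e^{-q}$, where $q(z)=(z-x_i)^2/2\tau^2-\log a_i$. Its logarithmic derivative is $-(z-x_i)\tau^{-2}/(1+e^{q})$, and

$$|1+e^q|\ge c\min\Big\{1,\min_{\nu\text{ odd}}|q-\mathrm i\pi\nu|\Big\}.$$

The two roots of the quadratic $q-\mathrm i\pi\nu$ are separated as above. So its modulus is at least $c$ times the distance to the nearer root. Roots outside $Q_5$ are at distance at least one from $Q_4$. Each strong factor therefore contributes at most $C\lambda^2/\min\{1,\operatorname{dist}(z,Z)\}$, and (b) follows from R1. □

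## 3 Slow convergence of the recursive estimate

The Hardy–Littlewood maximal function of $m$ is finite almost everywhere. We can therefore fix $B\ge1$ such that

$$S=\Big\{x:\ |x|\le B,\ \ m(x)\le B,\ \ \int_{x-r}^{x+r}m\le Br\ \text{ for all }r>0\Big\}$$

has probability at least $3/4$. From now on $s\le2B$.

Call a bin $I$ *good* if $\int_{I\cap S}m\ge s/(24B)$. The bins meeting $S$ have total length at most $6B$, so the sets $I\cap S$ with $I$ good have total probability at least $1/2$. Each has probability at most $Bs$, so there are at least $1/(2Bs)$ good bins.

At a good bin put $M(t)=m(b+st)$ and $v(t)=(1+t^2)^{-1}$. Then

$$\int_0^1M\ge c,\qquad \int Mv\le C. \tag{3.1}$$

For a run, put $F(t)=f_{n,\sigma}(b+st)$. Its *local error* at the bin is $\int|\phi_\tau*F-M|\,v$.

The next proposition is deterministic. Tildes refer to a second run, which may have different data and a different length. We pair $F-\tilde F$ with $\log(F/\tilde F)$, a device familiar from Bregman distance estimates in inverse problems [1]. We then use the classical two-constants and three-circles theorems [13].

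**Proposition 3.1.** *There is a constant $R_0$ with the following property. Let $R\ge R_0$, and consider two runs that are regular at a good bin, have local errors at most $\eta$, and satisfy $|\tau-\tilde\tau|\le2^{-k}$. Then every zero of $P$ in $Q_0$ lies within $2\delta$ of a point of $\tilde Z$.*

*Proof. Step 1: an interval carrying mass.* Since $\phi_\tau*v\ge cv$, (3.1) gives

$$\int(F+\tilde F)v\le C. \tag{3.2}$$

Also $\int_0^1\phi_{\tilde\tau}*\tilde F\ge c$. By (3.2), if $R_0$ is large, the part of $\tilde F$ on $|t|>R_0-1$ contributes less than half of this lower bound. So $\tilde F\ge c$ at some point with $|t|\le R_0-1$.

Now $\tilde F$ is a constant multiple of $f_0(b+st)\tilde P(t)$. On the relevant bounded part of $\Theta$, $f_0$ is bounded above and below. On the real segment of $Q_4$, $|\tilde P'/\tilde P|\le T^4$ by Lemma 2.2. Hence $\tilde F\ge c$ on an interval

$$I_0=[t_0-T^{-4},t_0+T^{-4}],\qquad |t_0|\le R_0.$$

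Put

$$u=\log(P/\tilde P)+\log\frac{\tilde n+\alpha}{n+\alpha},$$

so that $F=e^u\tilde F$ on the real line. On $I_0$ we have $G_0\ge e^{-3T}$, and $\log P$ varies by at most 2. Since $\int G_0P=\alpha+n$, it follows that $0\le\log P(t_0)\le5T$, and likewise for $\tilde P$. By Lemma 2.2, $u$ is holomorphic on the disc $|z-t_0|\le\kappa:=1/(2\lambda^2)$, and there $|u|,|u'|\le T^4$.

*Step 2: $u$ is very small on $I_0$.* Let $q$ be the Taylor polynomial of $u$ at $t_0$ of degree $k$. With $y=2(t-t_0)/\kappa$, define

$$\Psi(t)=\Big(\frac{\sin2y}{2y}\Big)^{2k},\qquad V=q\Psi.$$

Cauchy's estimates give $|u-q|\le T^42^{-k}$ for $|y|\le1$, and $|q|\le2T^4|y|^k$ for $|y|>1$. In the latter range, $|V|\le2T^4(4|y|)^{-k}$. Thus

$$|V|\le CT^4v,\qquad |V-u\Psi1_{\{|y|\le1\}}|\le CT^42^{-k}v. \tag{3.3}$$

The function $V$ is entire of exponential type at most $\Omega=16k\lambda^2$, so its Fourier transform $\hat V$ vanishes off $[-\Omega,\Omega]$.

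Suppose $\mu,\mu',\mu''$ are bounded by $D$ on $[-2\Omega,2\Omega]$. Then the function with transform $\mu\hat V$ is bounded by $CD\Omega T^4v$. To see this, cut $\mu$ off smoothly between $\Omega$ and $2\Omega$. Two integrations by parts bound its inverse transform by $CD\Omega v$, and $v*v\le Cv$.

Apply this with $\mu(\xi)=e^{\tau^2\xi^2/2}$ and with $\mu(\xi)=e^{(\tau^2-\tilde\tau^2)\xi^2/2}-1$. We obtain a function $V_\tau$ with

$$\phi_\tau*V_\tau=V,\qquad |V_\tau|\le e^{9\Omega^2}T^4v,\qquad |\phi_{\tilde\tau}*V_\tau-V|\le C\Omega^3T^42^{-k}v.$$

Now

$$\int V(F-\tilde F)=\int V_\tau(\phi_\tau*F-\phi_{\tilde\tau}*\tilde F)+\int(\phi_{\tilde\tau}*V_\tau-V)\tilde F.$$

Since $\Omega^2=o(k^2L)$, we have $\eta e^{9\Omega^2}\le2^{-k}$. With (3.2) and (3.3), this gives

$$\int_{|y|\le1}\Psi\tilde F\,u(e^u-1)\,dt\le T^52^{-k}.$$

The integrand is nonnegative, and on $I_0$ it is at least $c\min(u^2,1)$. Since $|u'|\le T^4$, we get $\min(\sup_{I_0}|u|,1)^3\le CT^92^{-k}$. So $|u|\le2^{-k/4}$ on $I_0$.

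*Step 3: propagation.* Apply the two-constants theorem to both halves of the disc with diameter $I_0$, and then Cauchy's estimate. This gives $|u'|\le e^{-ck}$ for $|z-t_0|\le T^{-4}/4$.

The function $u'=P'/P-\tilde P'/\tilde P$ is meromorphic. Put

$$\Pi(z)=\prod_{\zeta\in Z}(z-\zeta)\prod_{\zeta\in\tilde Z}(z-\zeta),\qquad g=e^{-A^{11}}u'\,\Pi.$$

By Lemma 2.2, $g$ is holomorphic on $Q_4$, where $|g|\le1$ and $|\Pi|\le e^{A^{11}}$. The three-circles theorem with radii $T^{-4}/4,1,4$ gives $|g|\le e^{-ck/L}$ on the unit disc about $t_0$.

With radii $1,2,4$, the same theorem lets us move the center of this unit disc by one unit within $Q_0$, at the cost of halving the exponent. Every point of $Q_0$ is reached in at most $9\sqrt\lambda$ moves, and $2^{9\sqrt\lambda}=L^{o(1)}$. Hence

$$|g|\le e^{-k/L^{3/2}}\quad\text{within distance one of }Q_0. \tag{3.4}$$

*Step 4: counting zeros.* Let $\zeta\in Z\cap Q_0$. At most $2\lambda^3$ roots of $\Pi$ lie within $T^{-3}$ of $\zeta$. Choose a circle about $\zeta$, with radius in $[\delta,2\delta]$, that stays at distance at least $\delta^2$ from them. On this circle,

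$$|\Pi|\ge\delta^{4\lambda^3}(T^{-3}/2)^{2\lambda^3A^{10}}\ge\exp\{-4\lambda^3k/L^2-A^{11}\}.$$

Since $A^{11}=k/L^6$, (3.4) gives $|u'|<1$ there. The integer $(2\pi\mathrm i)^{-1}\oint u'$ has modulus at most $2\delta$, so it is zero. Thus $P$ and $\tilde P$ have equally many zeros inside the circle. □

Next we find many observations to which the proposition applies. The $j$th factor has the zero

$$\zeta_j=x_j+\tau\sqrt{2(\log a_j+\mathrm i\pi)}.$$

If $x_j\in[0,1]$ and $|\log a_j|\le\lambda$, then

$$|\operatorname{Im}\zeta_j|\le3\sqrt\lambda,\qquad |\operatorname{Re}\zeta_j|\le1+(8\log^+a_j+4\pi)^{1/2}. \tag{3.5}$$

The *label* of an observation records its bin and whether it lies in $S$. Put $\ell=\log(1/s)$, and

$$i_0=L^4\ \text{ if }s\ge L^{-5},\qquad i_0=\lfloor1/(s\ell^2)\rfloor\ \text{ if }s<L^{-5}.$$

**Lemma 3.2.** *Let $\Theta=\mathbb R$ and $e^{-2T}\le s\le2B$. There are a radius $R\in[R_0,3\sqrt\lambda]$ and a rule that marks some indices $j\le i_0$, using only the first $i_0$ labels, with these properties.*

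*(a) Each marked $X_j$ lies in $I\cap S$ for a good bin $I$. Every run with these labels and $n\ge i_0$ is regular at $I$ and has $\zeta_j\in Q_0$.*

*(b) Except with probability $e^{-L^4/8}$, the number $N$ of marks is at least $L^4/4$ and, if $s<L^{-5}$, also at least $c/(sT^4)$. In the latter case the marks lie in distinct bins.*

*Proof.* Suppose first that $s\ge L^{-5}$. Mark every $j\le L^4$ for which $X_j$ lies in $S$ and in a good bin. Hoeffding's inequality gives (b). For a marked index, $1/(\alpha+L^4)\le a_j\le C/s$.

Take $R=R_1+3\sqrt{\log^+(1/s)}$, with a large constant $R_1\ge R_0$. Then $R\le3\sqrt\lambda$, and $\zeta_j\in Q_0$ by (3.5). Since $sR$ is bounded, $G_0\ge cs\ge1/A$ on $[-R-7,R+7]$. Lemma 2.1 applies with $i_*=0$.

Now suppose $s<L^{-5}$. The *neighborhood* of a bin is the union of the bins that meet $[-60\ell,60\ell]$ in its local coordinates. Call a good bin $I$ *paired* if exactly two of the first $i_0$ observations lie in its neighborhood, and both lie in $I\cap S$. If their indices are $i_*<j$, mark $j$.

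The neighborhood has probability at most $Cs\ell$, so each good bin is paired with probability at least $c\ell^{-4}$. Hence $\mathsf EN\ge c/(s\ell^4)$. Moving one observation changes $N$ by at most $C\ell$. By the bounded differences inequality [11],

$$\mathsf P(N<\tfrac12\mathsf EN)\le\exp\{-c/(s\ell^8)\}\le e^{-L^4}.$$

As $\ell\le2T$, this proves (b).

At a paired bin, $G_0\asymp s$ on $[-\ell-2,\ell+2]$. By (2.2), every other factor with $i\le i_0$ has $r_i\le s^{13}\le A^{-9}$ on $[-\ell,\ell]$, and the product of these factors is at most 2 there. The mass outside $[-\ell,\ell]$ contributes at most $(\alpha+1/s)e^{-(\ell-1)^2/8}=o(s)$ to $1/a_{i_*}$ and to $1/a_j$. Therefore $a_{i_*}\asymp1/s$, and on $[-\ell,\ell]$,

$$ce^{-(|t|+1)^2/2}\le G_{i_*}(t)\le G_{j-1}(t)\le C.$$

It follows that $a_j\asymp1$. Take $R$ to be a large constant. Then (3.5) and Lemma 2.1 give (a). □

We can now prove the main result.

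**Theorem 3.3.** *Under A1–A2, for iid data from any density $m$ on $\mathbb R$, almost surely for all sufficiently large $n$,*

$$\inf_{\sigma>0}\|m_{n,\sigma}-m\|_1\ge\exp\{-(\log\log n)^{150}\}.$$

*Proof.* We first take $\Theta=\mathbb R$.

*Extreme bandwidths.* If $\sigma\ge2B$, then $m_{n,\sigma}$ gives $[-B,B]$ mass at most $(2\pi)^{-1/2}$, so the error exceeds $1/3$.

Suppose $\sigma\le2/(n\log n)$, and put $h=n^{-1}(\log n)^{-1/4}$. We have $(\alpha+n)f_{n,\sigma}=\alpha f_0+\sum_{i\le n}\pi_i$, where $\pi_i$ is the posterior density in (1.1). For $X_i\in S$,

$$\int_{|\theta-X_i|>h/2}\pi_i\le Cn\sigma^{-1}e^{-h^2/8\sigma^2}=o(1),$$

uniformly in these $\sigma$. By the strong law, almost surely for large $n$, every such $m_{n,\sigma}$ gives mass at least $1/2$ to $\bigcup_{i\le n}[X_i-h,X_i+h]$. This set has Lebesgue measure at most $2nh\to0$, so its $m$-mass tends to zero. The error again exceeds $1/3$.

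*The remaining bandwidths.* Fix $L$ and a dyadic $s\in[e^{-2T},2B]$. Divide $[s,2s]$ into $2^k$ equal closed intervals, and fix one of them, $\Sigma$. Let $\mathcal B$ be the event that

$$\|m_{n,\sigma}-m\|_1\le\eta^2\quad\text{for some }i_0\le n\le e^T\text{ and some }\sigma\in\Sigma.$$

Condition on the first $i_0$ labels, which take countably many values, and suppose they satisfy Lemma 3.2(b). If some data sequence with these labels belongs to $\mathcal B$, fix one, together with a witnessing $(\tilde n,\tilde\sigma)$. This *reference run* is nonrandom given the labels.

For a run with $L_1$ error at most $\eta^2$, the local errors of all bins sum to at most $C\eta^2/s$. So at most $C\eta/s$ bins have local error above $\eta$. This number is less than one if $s\ge L^{-5}$, and less than $N/4$ otherwise. On $\mathcal B$, Proposition 3.1 therefore applies to a witnessing run and the reference run for at least half of the marks.

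For each such mark $j$, some $\tilde\zeta\in\tilde Z$ lies within $2\delta$ of $\zeta_j$. By (2.4) with $\nu=1$,

$$\Big|x_j-\operatorname{Re}\tilde\zeta+\frac{\pi\tilde\tau^2}{\operatorname{Im}\tilde\zeta}\Big|\le C\lambda^4\delta.$$

Thus $x_j$ belongs to a set determined by the reference run, of Lebesgue measure at most $C\lambda^7A^{10}\delta\le\delta^{1/2}$.

Given the labels, the marked $x_j$ are independent, with densities at most $24B^2$. So the conditional probability of $\mathcal B$ is at most

$$2^N(24B^2\delta^{1/2})^{N/2}\le\delta^{N/5}\le e^{-kL^2/20}.$$

There are at most $3T$ scales. The probability that $\mathcal B$ occurs for some $s$ and $\Sigma$ is therefore at most

$$3T\big(e^{-L^4/8}+2^ke^{-kL^2/20}\big).$$

This is summable in $L$. Almost surely, none of these events occurs for large $L$.

Given $n$, take $L=\lceil\log\log n\rceil$. Every $\sigma\in[2/(n\log n),2B]$ belongs to a scale with $s\ge1/(n\log n)\ge e^{-2T}$, and for that scale $i_0\le n\le e^T$. Hence its error exceeds $\eta^2=\exp(-2L^{145})$, which proves the claim for $\Theta=\mathbb R$.

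*Compact $\Theta$.* For each $s_0>0$, the normal mixtures with mixing distribution on $\Theta$ and bandwidth in $[s_0,2B]$ form an $L_1$-compact set. If $m$ is outside this set, those bandwidths have error bounded away from zero.

Suppose $\int_\Theta m=1$. Then $m$ is not a normal mixture, so only $\sigma<s_0$ matters, for any fixed $s_0$. Choose $S$ within a compact subset of the interior of $\Theta$, increasing $B$ if necessary. For small $s_0$, every interval on which we used a lower bound for $f_0$ lies in $\Theta$. The proof above applies unchanged.

Suppose $\int_\Theta m<1$. All sufficiently small bandwidths then have error bounded away from zero. So we may assume that $s\ge c$ and that $m$ is a normal mixture over $\Theta$. Use the first marking rule of Lemma 3.2. Marked indices still have $1/A\le a_j\le C$, and $R$ is bounded. Only regularity needs a new proof.

In local coordinates, $\Theta$ and $W$ lie in a fixed bounded interval. Hence $r_i\le e^{C(1+|X_i|)}/i$ on $W$, and $\log a_i\le C(1+X_i^2)$. Since $m$ has Gaussian tails, Borel–Cantelli shows that, almost surely for large $L$,

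$$|X_i|\le\sqrt\lambda+C\sqrt{\log i}\ \text{ for all }i,\qquad \sum_{i\le e^T}e^{C(1+|X_i|)}/i\le T^{3/2}. \tag{3.6}$$

For the second bound we used Markov's inequality, which gives failure probability $O(T^{-1/2})$.

Under (3.6), strong factors have $i\le A^{10}$ and $|x_i|\le C\sqrt\lambda$, and R1–R2 hold. Cauchy–Schwarz gives $\int r_i^2G_{i-1}\ge1/(\alpha+i)$. So (2.3) holds, and R3 follows as in Lemma 2.1. Intersect $\mathcal B$ with (3.6), choose the reference run from this intersection, and argue as before. □

## 4 Extensions: general weights

For a fixed bandwidth, the zeros give a bound of a power of $\Gamma_n$ for all weights allowed in [8]. The bound holds even if $f_0$ is the true mixing density.

We use the following classical facts [16]. Let $\|\cdot\|$ be the supremum norm on $[-1,1]$, and let $\mathcal E_\rho$ be the filled ellipse with foci $\pm1$ and semi-axis sum $\rho>1$.

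- A polynomial $q$ of degree $k$ satisfies $\|q'\|\le k^2\|q\|$ (Markov) and $|q|\le\rho^k\|q\|$ on $\mathcal E_\rho$ (Bernstein).
- A function holomorphic and bounded by $D$ on $\mathcal E_\rho$ has $j$th Chebyshev coefficient at most $2D\rho^{-j}$ in modulus.

**Theorem 4.1.** *Let $\Theta$ be a nondegenerate compact interval, fix $\sigma>0$, and let $m=\phi_\sigma*f$, where the density $f$ is continuous and positive on $\Theta$. Suppose $\log(f_0/f)$ extends to an entire function, as it does when $f_0=f$. If $\sum w_i=\infty$ and $\sum w_i^2<\infty$, then almost surely*

$$\|m_{n,\sigma}-m\|_1\ge\Gamma_n^{-1-o(1)}.$$

*Proof.* Rescale so that $\Theta=[-1,1]$, and omit the subscript $\sigma$. Then $f_n=f_0\prod_{i\le n}(1-w_i)(1+r_i)$, where now

$$r_i(z)=\frac{w_i\,\phi_\sigma(X_i-z)}{(1-w_i)m_{i-1}(X_i)},\qquad |r_i(z)|\le w_ie^{cX_i^2}e^{C(1+|z|^2)}.$$

Choose $c$ so small that $\mathsf Ee^{2cX_1^2}<\infty$. Almost surely,

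$$\sum_iw_i^2e^{2cX_i^2}<\infty,\qquad \sum_{i\le n}w_ie^{cX_i^2}=O(\Gamma_n).$$

Fix such a data sequence. Constants may now depend on it.

Suppose $\|m_n-m\|_1\le\Gamma_n^{-1-4\varepsilon}$ along a subsequence, for some $\varepsilon>0$. For $j=1,2$, choose integers $k_j$ with $k_j^{k_j/2}=\Gamma_n^{1+j\varepsilon+o(1)}$. Then $C^{k_j}=\Gamma_n^{o(1)}$ and $k_2/k_1\to(1+2\varepsilon)/(1+\varepsilon)>1$.

Apply Cauchy's estimate on $|z|=\sqrt{k_1}$ to $\sum_{i\le n}r_i$. Its Taylor remainder after degree $k_1$ is at most $\Gamma_n^{-\varepsilon+o(1)}$ on each fixed disc. Hence $u=\log(f_n/f)=q_1+\psi$, where $q_1$ is a polynomial of degree at most $k_1$ and

$$\psi=\log(f_0/f)+\sum_{i\le n}\{\log(1+r_i)-r_i\}+o(1).$$

The last term is entire and tends to zero locally uniformly.

Each factor has zeros, none of them real, and only finitely many factors vanish on a given compact set. Let $\rho_0>1$ be smallest such that $\mathcal E_{\rho_0}$ contains a zero $\zeta_0$ of some factor. Choose $\rho_1>\rho_0$ so that $\mathcal E_{\rho_1}$ contains no further zeros. Let $\Pi$ be the monic polynomial with simple roots at the zeros in $\mathcal E_{\rho_0}$.

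Since $\sum|r_i|^2$ converges locally uniformly, the following hold uniformly for large $n$:

- $\psi$ is holomorphic and bounded on $\mathcal E_\rho$ for each $\rho<\rho_0$;
- $\psi'\Pi$ is holomorphic and bounded on $\mathcal E_{\rho_1}$;
- $(u'\Pi)(\zeta_0)$ is a nonzero constant independent of $n$.

Truncating the Chebyshev series of $\psi$ gives a polynomial $q$ of degree at most $k_2$ with

$$\|u-q\|+\|u'-q'\|\le\beta,\qquad \beta=\rho_0^{-k_2(1-o(1))}.$$

Put $q^*(x)=\mathsf Eq(x+\mathrm i\sigma Y)$, with $Y$ standard normal. Then $\phi_\sigma*q^*=q$, which is the usual Hermite identity. Also $|q(z)|\le\|q\|(1+2|z|)^{k_2}$. Hölder's inequality with a large fixed exponent $p$ gives

$$\Big|\int q(f_n-f)\Big|=\Big|\int q^*(m_n-m)\Big|\le\|q\|(C_pk_2)^{k_2/2}\|m_n-m\|_1^{1-1/p}\le\|q\|\Gamma_n^{-\varepsilon}\le\beta\|q\|.$$

Let $U=\|u\|$, and suppose $U\ge8\beta$. Markov's inequality gives $\|u'\|\le2k_2^2U$, so $|u|\ge U/2$ on an interval of length $c/k_2^2$. Also $\|f_n-f\|_1\le2U$. Therefore

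$$ck_2^{-2}U\min(U,1)\le\int fu(e^u-1)=\int u(f_n-f)\le C\beta U.$$

Whether or not $U\ge8\beta$, we conclude that $U\le Ck_2^2\beta$ and $\|u'\|\le Ck_2^4\beta$.

Finally, write $u'\Pi=q_1'\Pi+\psi'\Pi$, and truncate the Chebyshev series of the second term at degree $k_1$. The resulting polynomial has degree at most $k_1+C$. It differs from $u'\Pi$ by at most $C\rho_1^{-k_1}$ on $[-1,1]$, and by at most $C(\rho_0/\rho_1)^{k_1}$ at $\zeta_0$. Bernstein's inequality gives

$$|(u'\Pi)(\zeta_0)|\le C\rho_0^{k_1}\big(k_2^4\beta+\rho_1^{-k_1}\big)\to0,$$

a contradiction. □

**Remark 4.2.** For DP weights, Theorem 4.1 gives the lower bound $(\log n)^{-1-o(1)}$, to be compared with the upper bound $o((\log n)^{-1/2})$ from [9]. For $w_i=(i+1)^{-\gamma}$ with $1/2<\gamma<1$, it gives $n^{-(1-\gamma)-o(1)}$.

## 5 Applications

### 5.1 Comparison with kernel estimates

Under very weak smoothness and tail conditions, a kernel estimate that uses only $n^{o(1)}$ observations beats the recursive estimate that uses all $n$.

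**Corollary 5.1.** *Assume A1–A2. Suppose that for some $\beta\in(0,1]$, $\mathsf E|X_1|^\beta<\infty$ and $\|m(\cdot+h)-m\|_1\le C|h|^\beta$ for all $h$. Let $\hat m$ be the Gaussian kernel estimate with bandwidth $N^{-1/2}$, computed from the first $N=\lceil\exp\{(\log\log n)^{151}\}\rceil$ observations. Then*

$$\frac{\|\hat m-m\|_1}{\inf_{\sigma>0}\|m_{n,\sigma}-m\|_1}\to0\quad\text{in probability.}$$

*Proof.* The $L_1$ bias is $O(N^{-\beta/2})$. The expected stochastic error is $O(D^{1/2}N^{-1/4})$ on $[-D,D]$, by Cauchy–Schwarz, and $O(D^{-\beta})$ outside. Taking $D=N^{1/4}$ gives $\mathsf E\|\hat m-m\|_1=O(N^{-c})$. Now apply Theorem 3.3. □

### 5.2 The RE+ pseudo-likelihood

Theorem 4.1 of [8] gives the limit of

$$\Lambda_n(\sigma)=\frac1n\sum_{i=1}^n\log\frac{m(X_i)}{m_{i-1,\sigma}(X_i)},$$

which is zero under a correct model. With DP weights, this convergence to zero is never polynomial.

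**Corollary 5.2.** *Assume A1–A2, and let $m$ be any density. Let $\Xi_n$ be nonrandom sets of at most $n^K$ bandwidths, for a fixed $K$. Almost surely, for large $n$,*

$$\min_{\sigma\in\Xi_n}\Lambda_n(\sigma)\ge\exp\{-3(\log\log n)^{150}\}.$$

*Proof.* Put $\rho_i=\int(m\,m_{i-1,\sigma})^{1/2}$, so that $\rho_i\le\exp(-\|m_{i-1,\sigma}-m\|_1^2/8)$. The variable $e^{-n\Lambda_n(\sigma)/2}/\prod_{i\le n}\rho_i$ has mean one. By Markov's inequality and Borel–Cantelli, it is eventually at most $n^{K+2}$ for all $\sigma\in\Xi_n$. Hence

$$n\Lambda_n(\sigma)\ge\frac14\sum_{i\le n}\|m_{i-1,\sigma}-m\|_1^2-2(K+2)\log n.$$

Apply Theorem 3.3 to the terms with $i>n/2$. □

## 6 Discussion

Theorem 3.3 answers the closing question of [8] in the negative for DP weights, as far as rates of convergence are concerned. Smoothness of the truth and a well-chosen bandwidth cannot produce a polynomial rate. In the setting of Theorem 4.1, the obstruction is present even when the initial guess is exact.

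The bounds are asymptotic. They say nothing at practical sample sizes, and so do not conflict with the simulations in [8, 15]. They concern the exact univariate recursion on one ordering of the data. They do not cover a fixed finite grid for $\Theta$, weights that depend on the final sample size, or averages over permutations, which need not inherit the zeros of the individual runs.

Theorem 4.1 suggests that the right side of (1.2) might be improved to $(\log n)^{-1-o(1)}$. We have not proved this.
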